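# Bounds on the number of orderings needed by Gauss–Seidel iterative methods for linear systems with general H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Seidel methods converge in every ordering of the unknowns when the comparison matrix is a nonsingular M-matrix. For other nonsingular general H-matrices, convergence can depend on the ordering. We ask how many orderings must be fixed in advance so that an unrelaxed method converges in one of them whenever it converges in any ordering. For irreducible matrices of order $n\ge3$, the answer is $\Theta(n)$ for both the forward and the symmetric method. If the zero pattern is also symmetric, it remains $\Theta(n)$ for the forward method and is exactly three for the symmetric method. For all nonsingular general H-matrices, the two answers are $3^{n/4}$ and $6^{n/4}$, up to polynomial factors. If the methods are combined and each ordering comes with a one-column Gauss preconditioner, complex irreducible matrices still require $\Omega(\sqrt{n/\log n})$ orderings.

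## 1. Introduction

Consider a linear system $Ax=b$, where $A\in\mathbb C^{n\times n}$ is nonsingular and has a nonsingular diagonal part $D$. Put $J=I-D^{-1}A$. An *ordering* $\pi$ is a linear order $\prec$ on $\langle n\rangle=\{1,\dots,n\}$. It gives a splitting $J=L+U$, where $U$ contains the entries $J_{ij}$ with $i\prec j$. The forward, backward and symmetric Gauss–Seidel iteration matrices are
$$H_{FGS}=(I-L)^{-1}U,\qquad H_{BGS}=(I-U)^{-1}L,\qquad H_{SGS}=H_{BGS}H_{FGS}.$$
A method *converges in* $\pi$ if its iteration matrix has spectral radius less than one, and *fails* otherwise. BGS is FGS in the reversed ordering.

The matrix $A$ is a *general H-matrix* if $\rho(|J|)\le1$. It belongs to the *invertible class* if $\rho(|J|)<1$, and is *mixed* if $\rho(|J|)=1$ [2]. In the invertible class, all three methods converge in every ordering [1, 9].

Zhang, Ye, Zhong and Luo [11] studied the mixed class in a fixed ordering, and Zhang, Xue and Luo [10] continued this study for SOR. The examples in [11] show that FGS and BGS can fail, separately or together. As a remedy, [11, Corollary 4.17] asserts that SGS converges for every nonsingular irreducible matrix of order at least three with $|a_{ii}|=\sum_{j\ne i}|a_{ij}|$ for all $i$. This assertion is incorrect.

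**Example 1.1.** The matrix
$$A=\begin{bmatrix}2&-1&-1\\1&1&0\\1&0&1\end{bmatrix}$$
satisfies these hypotheses, but $H_{SGS}$ maps $(1,1,1)^T$ to its negative. (The proof in [11] treats a reducible auxiliary matrix as irreducible.) In the ordering $(2,1,3)$, however, $\rho(H_{SGS})=1/2$.

Can a guarantee of this kind be restored by trying a few orderings? Let $X$ be FGS or SGS, and let $\mathscr A$ be a class of matrices of order $n$. Call a list of orderings *complete* if, whenever $X$ converges for some $A\in\mathscr A$ in some ordering, it converges for $A$ in an ordering on the list. Let $N_X(\mathscr A)$ be the least size of a complete list. We consider three classes:

- $\mathscr H_n$, the nonsingular general H-matrices;
- $\mathscr I_n$, the irreducible members of $\mathscr H_n$;
- $\mathscr S_n$, the members of $\mathscr I_n$ with symmetric zero pattern.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all $n\ge3$,*

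1. $(n-9)/4\le N_{FGS}(\mathscr S_n)\le N_{FGS}(\mathscr I_n)\le Cn$;
2. $N_{SGS}(\mathscr S_n)=3$ *and* $n/10<N_{SGS}(\mathscr I_n)\le Cn$;
3. $c_X^{\lfloor n/4\rfloor}\le N_X(\mathscr H_n)\le Cn^2c_X^{n/4}$, *where $c_{FGS}=3$ and $c_{SGS}=6$.*

*All the lower bounds hold already for real matrices.*

Reordering has been studied for Hermitian positive semidefinite matrices [6], and randomized relaxation for the invertible class [4]. Those works estimate rates in settings where every ordering converges. We know of no earlier bounds on $N_X$.

Our linear lower bounds use theorems on zero-sum cycles due to Kane, Lovett and Rao [5] and to Christoph, Knierim, Martinsson and Steiner [3]. The linear upper bound adapts the recursive halving used in [5] to construct maximally recoverable codes. Here the labels must come from orderings, and the construction must handle pairs of cycles, all primes, and a count that is not additive over edges.

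Section 2 collects preliminaries. Section 3 expresses convergence through two counts on closed walks. Section 4 treats irreducible matrices, and Section 5 treats reducible matrices and preconditioning. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

The digraph of a square matrix $M$ has an arc $(i,j)$ whenever $m_{ij}\ne0$. The *phase* of this arc is $m_{ij}/|m_{ij}|$, and the phase of a walk is the product of the phases of its arcs. We write $\Gamma$ for the digraph of $J$, and $g(W)$ for the phase of a walk $W$ in $\Gamma$. Cycles have no repeated vertices, and directed cycles may have length two.

Two standard reductions will be used. First, $L$ and $U$ are block triangular with respect to the Frobenius normal form of $A$. Hence a method converges if and only if it converges on every irreducible diagonal block, in the induced ordering.

Second, if $A$ is irreducible and mixed, a positive diagonal similarity makes $|J|$ row stochastic. This preserves phases and the spectra of the iteration matrices. After this scaling, no coordinate update increases the maximum norm of the error. Thus a method fails exactly when it has an eigenvalue of modulus one.

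The following lemma is classical.

**Lemma 2.1.** *Let $|M|$ be row stochastic. Let $K$ be a nonempty set of vertices such that no arc leaves $K$ and every vertex of $K$ is reachable from every vertex. The following are equivalent:*

1. *$I-M$ is singular;*
2. *there are numbers $z_i$ $(i\in K)$ of modulus one with $z_i=(m_{ij}/|m_{ij}|)z_j$ on every arc in $K$;*
3. *every closed walk in $K$ has phase one.*

*Proof.* Suppose $Mz=z$ and $\|z\|_\infty=1$. If $|z_i|=1$, equality in the triangle inequality gives the relation in 2 on every arc leaving $i$. This propagates to all of $K$, so 1 implies 2. Conversely, 2 makes the diagonal block of $I-M$ on $K$ singular, and $I-M$ is block triangular. Finally, 2 and 3 are equivalent because $K$ is strongly connected. ∎

In particular, a mixed matrix in $\mathscr I_n$ has a closed walk $W$ with $g(W)\ne1$.

**Lemma 2.2** (see [5, Theorem 1.3]). *If the edges of $K_{m,m}$ are labelled by elements of $\mathbb Z_2^s$ and $s<m/2-2$, then some cycle has label sum zero.*

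Let $\nu(p,s)$ be the least $m$ such that every labelling of the arcs of the complete loopless digraph on $m$ vertices by $\mathbb Z_p^s$ has a directed cycle with label sum zero.

**Lemma 2.3** (see [3]). *One has $\nu(2,s)\le5s$ for $s\ge1$. For primes $p$ and $s\ge2$, one has $\nu(p,s)=O(ps\log s)$, with an absolute constant.*

## 3. Ascents, peaks and their properties

An arc $(v,b)$ is an *ascent* if $v\prec b$, and a *descent* otherwise. Three consecutive vertices $a,v,b$ of a walk form a *peak* if $a\prec v\succ b$. With brackets denoting indicators, put
$$\varphi^{FGS}_\pi(a,v,b)=[v\prec b],\qquad \varphi^{SGS}_\pi(a,v,b)=[a\prec v\succ b].$$
The *count* $d^X_\pi(W)$ of a closed walk is the sum of $\varphi^X_\pi$ over its cyclically consecutive triples. Counts are positive. Put $\ell_{FGS}=3$ and $\ell_{SGS}=4$. A cycle shorter than $\ell_X$ has count one in every ordering.

**Theorem 3.1.** *Let $A\in\mathscr I_n$ be mixed and let $|\lambda|=1$. Then $\lambda$ is an eigenvalue of $H_X$ in the ordering $\pi$ if and only if*
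$$g(W)=\lambda^{d^X_\pi(W)}\quad\text{for every closed walk }W\text{ in }\Gamma. \tag{3.1}$$

For FGS this is a cycle form of [11, Lemma 4.7]. Related counts appear in Schneider's work on singular M-matrices [7]. For SGS it replaces [11, Theorem 4.16].

*Proof.* For FGS, apply Lemma 2.1 to $L+\lambda^{-1}U$.

For SGS, the equation $H_{SGS}x=\lambda x$ is equivalent to the existence of $y$ with
$$\begin{bmatrix}y\\x\end{bmatrix}=M\begin{bmatrix}y\\x\end{bmatrix},\qquad M=\begin{bmatrix}L&U\\\lambda^{-1}L&U\end{bmatrix}.$$
Denote the vertices corresponding to $y_i,x_i$ by $i^-,i^+$. An ascent $(i,j)$ gives arcs from both $i^-$ and $i^+$ to $j^+$. A descent gives arcs from both to $j^-$. Since $\Gamma$ is strongly connected, the set $K$ of vertices with an incoming arc satisfies the hypotheses of Lemma 2.1.

Every closed walk in $K$ projects to one in $\Gamma$, and every closed walk $W$ in $\Gamma$ has a unique closed lift. The lift acquires a factor $\lambda^{-1}$ exactly at each peak. Its phase is therefore $g(W)\lambda^{-d^{SGS}_\pi(W)}$, and Lemma 2.1 applies. ∎

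A *junction* is a vertex with at least two in-neighbours and at least two out-neighbours. An ordering *splits* $v$ if $v$ has in-neighbours both before and after it, and also out-neighbours both before and after it. Only junctions can be split.

**Lemma 3.2.** *Let $A\in\mathscr I_n$ be mixed. If $\pi$ splits a vertex, then SGS converges in $\pi$. If $\pi$ splits no vertex, or if $X=FGS$, it suffices to check (3.1) on cycles.*

*Proof.* Suppose $v$ is split and $\lambda$ is an eigenvalue of $H_{SGS}$ of modulus one. In the preceding proof, both $v^-$ and $v^+$ lie in $K$. Take $z$ from Lemma 2.1. An ascent leaving $v$ gives $z_{v^+}=z_{v^-}$, while a descent gives $z_{v^+}=\lambda^{-1}z_{v^-}$. Thus $\lambda=1$, and (3.1) contradicts nonsingularity.

If $v$ is not split, then all its incoming arcs have the same type, or all its outgoing arcs do. Whether a walk has a peak at $v$ then depends on its outgoing arc alone, or on its incoming arc alone. So if no vertex is split, the peak count is a sum of weights on arcs, as the ascent count always is. The arcs of a closed walk decompose into cycles, which proves the second assertion. ∎

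A *bicycle* is a pair of cycles $(C_1,C_2)$ of the following form. Attach to $C_1$ a path from a vertex $u\in C_1$ to a vertex $u'\in C_1$, with no arc or interior vertex in $C_1$. We allow $u=u'$. Then $C_2$ consists of this path and the path in $C_1$ from $u'$ to $u$.

A *certificate* for $X$ is a function of the ordering of the form
$$f(\pi)=\alpha\, d^X_\pi(C_1)+\beta\, d^X_\pi(C_2)\in\mathbb Z_p, \tag{3.2}$$
where $p$ is prime, $(\alpha,\beta)\ne(0,0)$ in $\mathbb Z_p^2$, and $(C_1,C_2)$ is a bicycle with $|C_1|\ge\max(|C_2|,\ell_X)$.

**Lemma 3.3.** *For $A\in\mathscr I_n$, at least one of the following holds:*

- (a) *$X$ converges in all orderings or in none;*
- (b) *$X=SGS$, $A$ is mixed, and $\Gamma$ has a junction;*
- (c) *there is a certificate $f$ such that $X$ converges whenever $f(\pi)\ne0$.*

*Proof.* Suppose (a) and (b) are false. Then $A$ is mixed, and (3.1) need only be checked on cycles. The digraph is not a single cycle, since (3.1) would then be solvable in every ordering. A longest cycle $C_1$ has length at least $\ell_X$, since otherwise (3.1) would not depend on the ordering. Choose an arc outside $C_1$ with its tail on $C_1$, and follow it by a shortest path back to $C_1$. This gives a bicycle $(C_1,C_2)$.

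Take one failing ordering, with counts $d_1,d_2$ on these cycles, and put
$$(\alpha,\beta)=(d_2,-d_1)/\gcd(d_1,d_2).$$
These integers are coprime, and $g(C_1)^\alpha g(C_2)^\beta=1$ by (3.1). Fix a closed walk $W_0$ with $g(W_0)\ne1$. Let $p$ be a prime dividing the multiplicative order of $g(W_0)$, or let $p=2$ if that order is infinite.

Now let $\pi$ be any failing ordering, with eigenvalue $\lambda$ of modulus one. The integer $k=\alpha d^X_\pi(C_1)+\beta d^X_\pi(C_2)$ satisfies $\lambda^k=1$. Since $g(W_0)$ is a power of $\lambda$, also $g(W_0)^k=1$. Hence $p$ divides $k$, which proves (c). ∎

**Lemma 3.4.** *Choose an ordering of $m$ vertices uniformly at random. A given junction is split with probability at least $6^{-m/4}$. A given certificate for $X$ is nonzero with probability at least $c_X^{-m/4}$.*

*Proof.* Generate the ordering by independent uniform keys in $[0,1]$.

*Junctions.* Choose two in-neighbours and two out-neighbours. Together they comprise two, three or four vertices. The probability that the junction separates both pairs is, respectively,
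$$\int_0^1 2x(1-x)\,dx=\frac13,\quad \int_0^1x(1-x)\,dx=\frac16,\quad \int_0^14x^2(1-x)^2\,dx=\frac2{15}.$$
These cases require $m\ge3,4,5$, and each value is at least $6^{-m/4}$.

*Certificates.* If $\alpha\ne0$, put $C=C_1$ and choose $v\in C_1\setminus C_2$. Such a vertex exists, since otherwise $C_2$ would be longer than $C_1$. If $\alpha=0$, put $C=C_2$ and choose any $v\in C$. In this case we may assume $|C|\ge\ell_X$, since otherwise $f$ is the nonzero constant $\beta$.

In both cases, a move of $v$ that changes the count of $C$ by one also changes $f$. Let $a',a,v,b,b'$ be consecutive on $C$.

For FGS, counts depend only on the circular order obtained by joining the ends of $\pi$. Fix the circular order of the vertices other than $v$. The number $j$ of gaps from $a$ to $b$ is uniform on $\{1,\dots,m-2\}$. The count of $C$ is one larger when $v$ occupies one of these gaps than when it occupies one of the other $m-1-j$. Therefore
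$$\Pr(f\ne0)\ge\sum_{j=1}^{m-2}\frac{\min(j,m-1-j)}{(m-1)(m-2)}=\frac{\lfloor (m-1)^2/4\rfloor}{(m-1)(m-2)}.$$
This equals $1/2,1/3,1/3$ for $m=3,4,5$, and is always at least $1/4$. Hence it is at least $3^{-m/4}$.

For SGS, let $E$ be the event that $a'\prec a$ and $b'\prec b$. Let $x<y$ be the keys of $a$ and $b$, in increasing order. On $E$, there are two peaks among $a,v,b$ if the key of $v$ is below $x$, and one otherwise. Given all the other keys, $f\ne0$ therefore has probability at least $\min(x,1-x)$ on $E$.

Given $x,y$, the probability of $E$ is $x$ if $|C|=4$, and $xy$ if $|C|\ge5$. Reversing the ordering preserves peak counts and maps $E$ to a disjoint event. So in these two cases $\Pr(f\ne0)$ is at least
$$4\iint_{x<y}x\min(x,1-x)\,dx\,dy=\frac5{24},\qquad 4\iint_{x<y}xy\min(x,1-x)\,dx\,dy=\frac5{32}.$$
These exceed $6^{-1}$ and $6^{-5/4}$, respectively. ∎

**Lemma 3.5.** *Let $p$ be prime, and fix $s$ counts $d^{X_k}_{\pi_k}$. On any set of at least $2\nu(p,s)$ indices one can form a cycle of length at least four whose $s$ counts are all divisible by $p$.*

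*Proof.* Choose $\nu(p,s)$ disjoint pairs $(x_i,y_i)$. Label the arc $(i,j)$ by the vector with entries
$$\varphi^{X_k}_{\pi_k}(x_i,y_i,x_j)+\varphi^{X_k}_{\pi_k}(y_i,x_j,y_j)\pmod p.$$
Take a zero-sum directed cycle and replace each vertex $i$ by $x_i,y_i$. Modulo $p$, the counts of the resulting cycle are the entries of the label sum. ∎

## 4. Orderings for irreducible H-matrices

We begin with the lower bounds. The matrices that defeat FGS can be taken sparse and well conditioned.

**Theorem 4.1.** *For any $s$ orderings, where $1\le s<(n-9)/4$, there is a real $A\in\mathscr S_n$ for which FGS fails in all of them but converges in some other ordering. The matrix has at most four nonzero entries per row, and $\|A\|_2\|A^{-1}\|_2\le6$.*

*Proof.* Choose disjoint sets $P,Q$ of $\lfloor n/2\rfloor$ indices each. For $x\in P$ and $y\in Q$, label the edge $xy$ by $([x\prec_k y])_{k\le s}$. Lemma 2.2 gives a zero-sum cycle $C$, of length $2h$ say. Either orientation of $C$ has $h$ arcs from $Q$ to $P$. Its number of ascents is therefore congruent to $h$ modulo two in every listed ordering.

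Attach the remaining indices to $C$ as one pendant path. Let $D$ be the degree matrix of this graph. Let $R$ be skew-symmetric, with entries $\pm1$ on the edges and zero elsewhere, and with $r_{xy}=1$ on the edges of $C$ for $x\in P$, $y\in Q$. Put $A=D+R$.

Then $|J|$ is row stochastic, $\|A\|_2\le6$, and $\operatorname{Re}z^*Az\ge\|z\|_2^2$ for all $z$. Thus $A\in\mathscr S_n$ and $\|A^{-1}\|_2\le1$.

The cycles of $\Gamma$ are the 2-cycles, of phase $-1$, and the two orientations of $C$, of phase $(-1)^h$. By Theorem 3.1 and Lemma 3.2, FGS fails exactly when the ascent count of $C$ has the parity of $h$. This includes every listed ordering. Since the ascent counts one and two are both attainable, some ordering converges. ∎

**Theorem 4.2.** *For any $s$ orderings, where $1\le s\le n/10$, there is a real $A\in\mathscr I_n$ for which SGS fails in all of them but converges in some other ordering.*

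*Proof.* Lemmas 2.3 and 3.5 give a cycle $C$ of length at least four with an even number of peaks in every listed ordering. Choose an arc $(a,b)$ of $C$. Add the arc $(b,a)$, and the arcs $(b,z),(z,a)$ for every $z\notin C$. Let $q$ be the number of added arcs leaving $b$.

Give each of these $q$ arcs weight $-1/(2q)$. Give the arc of $C$ leaving $b$ weight $1/2$, and all other arcs weight one. These weights define $J$, with $|J|$ row stochastic. Put $A=I-J$.

There is no junction. The cycle $C$ has phase one. Every other cycle has length two or three and phase $-1$. Thus $A$ is nonsingular by Lemma 2.1, and SGS fails exactly when $C$ has an even number of peaks. An ordering that lists the vertices along $C$ gives one peak, and so converges. ∎

A symmetric zero pattern changes the answer for SGS.

**Theorem 4.3.** *Let $n\ge3$. Take three orderings whose first and last indices form the pairs $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. For every $A\in\mathscr S_n$, SGS converges in one of them. No two orderings suffice, even for real matrices.*

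*Proof.* Suppose SGS fails in $\pi$. By Lemma 3.2, each vertex precedes all its neighbours or follows all of them. These two types give a bipartition of the graph that separates the first index from the last. A connected graph has at most one bipartition, and it cannot separate all three pairs.

Now take any two orderings. The graph of pairs on which they agree, or its complement, is connected. Reversal preserves peak counts, so we may assume the former. This graph is the comparability graph of the partial order obtained by intersecting the two orderings.

Join each nonminimal element to every minimal element below it. The resulting bipartite graph is connected, because two comparable elements have a common minimal lower bound. Choose a spanning tree. Put $A=D+R$, where $D$ is its degree matrix and $R$ is skew-symmetric with entries $\pm1$ exactly on its edges.

As before, $A\in\mathscr S_n$ is mixed. Neither ordering splits a vertex, and all cycles have length two and phase $-1$. Hence SGS fails in both. ∎

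For the linear upper bound, note that there are $n^{\Theta(n)}$ bicycles, so a union bound over random orderings would lose a logarithm. We instead examine the binary digits of the indices one at a time.

**Theorem 4.4.** *There is a list of $O(n)$ orderings that is complete on $\mathscr I_n$ for both FGS and SGS.*

*Proof.* **The list.** First take $O(\log n)$ orderings that induce every possible order on every set of at most 14 indices. Independent random orderings have this property with positive probability, by a union bound (compare [8]).

Next give the indices distinct binary labels of length $h=\lceil\log_2n\rceil$. For $0\le t<h$, let $\mathcal T_t$ consist of all sets specified by prescribing the last $h-t$ bits and at most 13 of the first $t$ bits. Let $Z_t$ be the set of indices whose bit $t+1$ equals one. For each $T\in\mathcal T_t$, add all six concatenations of the blocks
$$T,\qquad Z^0=\langle n\rangle\setminus(Z_t\cup T),\qquad Z^1=Z_t\setminus T,$$
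each written in increasing order. The number of orderings added is at most
$$6\sum_{t=0}^{h-1}2^{h-t}(2t+1)^{13}=O(n).$$

We will use the following property.

> (∗) If the labels in a set $S$ have at most 14 different prefixes of length $t$, then for each $v\in S$ some $T\in\mathcal T_t$ satisfies $T\cap S=\{v\}$.

Indeed, prescribe the last $h-t$ bits of $v$, together with one bit distinguishing its prefix from each of the others.

The first part of the list splits any given junction. By Lemmas 3.2 and 3.3, it remains to show that no certificate vanishes on the whole list. Suppose that $f$, as in (3.2), does.

**Branches.** The bicycle consists of at most three paths with ends in $\{u,u'\}$ and disjoint interiors. Call them *branches*. A branch has *coefficient* $\alpha$, $\beta$ or $\alpha+\beta$, according as it belongs to $C_1$ only, to $C_2$ only, or to both.

Let $S$ consist of $u,u'$, their neighbours in the bicycle, and all vertices of branches with nonzero coefficient. Then $f$ depends only on the order induced on $S$.

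Call a branch *long* if it has nonzero coefficient and at least six arcs. Every other branch contributes at most four interior vertices to $S$. If there is no long branch, then $|S|\le14$. The first part of the list then shows that $f$ vanishes identically, contrary to Lemma 3.4. So a long branch exists.

**Periodicity.** Put $\tau=2$ for FGS and $\tau=3$ for SGS. We show by induction on $t$ that the first $t$ bits of the labels have period $\tau$ along the interior of every long branch. For $t=0$ there is nothing to prove.

Assume the claim for some $t<h$. The interior of each branch contributes at most four prefixes to $S$, so (∗) applies. Let $x_0,\dots,x_r$ be a long branch, with coefficient $\gamma\ne0$, and put $z_j=[x_j\in Z_t]$. For $2\le i\le r-2$, choose $T\in\mathcal T_t$ with $T\cap S=\{x_i\}$. Moving the block $T$ changes only the terms of $f$ centred at $x_{i-1},x_i,x_{i+1}$.

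For FGS this gives
$$0=f(Z^0,T,Z^1)-f(T,Z^0,Z^1)=\gamma(z_{i+1}-z_{i-1}).$$
The last difference lies in $\{-1,0,1\}$, so it is zero as an integer. Thus bit $t+1$ has period two along the interior.

For SGS, let $e_j$ indicate that $x_j$ precedes $x_{j+1}$ in the ordering $(\langle n\rangle\setminus Z_t,\ Z_t)$, with both blocks increasing. This definition does not depend on $T$. Among $x_{i-1},x_i,x_{i+1}$ there is one peak in $(Z^0,Z^1,T)$, and there are $e_{i-2}+1-e_{i+1}$ peaks in $(T,Z^0,Z^1)$. Hence
$$0=f(Z^0,Z^1,T)-f(T,Z^0,Z^1)=\gamma(e_{i+1}-e_{i-2}).$$
So $e_0,\dots,e_{r-1}$ has period three. Exchanging $Z^0$ and $Z^1$ gives the same conclusion for the indicators $e'_j$ of the ordering $(Z_t,\ \langle n\rangle\setminus Z_t)$.

Since $e_j-e'_j=z_{j+1}-z_j$, the integer $z_{j+3}-z_j$ is a constant $\delta$ for $0\le j\le r-3$. But $2\delta=z_6-z_0\in\{-1,0,1\}$, so $\delta=0$. This completes the induction.

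At $t=h$, the distinct vertices $x_1$ and $x_{1+\tau}$ of a long branch have the same label, a contradiction. ∎

Theorems 4.1–4.4 prove parts 1 and 2 of Theorem 1.2.

## 5. Reducible matrices and preconditioned methods

For a reducible matrix, one ordering must succeed on all blocks at once. The exponential rates are attained by the blocks
$$B_{FGS}=\begin{bmatrix}2&-1&0&1\\1&2&-1&0\\0&1&2&-1\\-1&0&1&2\end{bmatrix},\qquad B_{SGS}=\begin{bmatrix}2&-1&-1&0\\1&1&0&0\\0&0&1&-1\\1&0&0&1\end{bmatrix}. \tag{5.1}$$
Both are irreducible and mixed, and both are nonsingular by Lemma 2.1.

**Theorem 5.1.** *For $n\ge3$, one has $c_X^{\lfloor n/4\rfloor}\le N_X(\mathscr H_n)=O(n^2c_X^{n/4})$.*

*Proof.* In $B_{FGS}$, the 2-cycles have phase $-1$ and the two 4-cycles have phase one. So FGS converges exactly when the cycle $(1,2,3,4)$ has one or three ascents. This happens in 8 of the 24 orderings.

In $B_{SGS}$, the only cycles are $(1,2)$ and $(1,3,4)$, both of phase $-1$. By Lemma 3.2, SGS converges exactly when vertex 1 is split. This means that 2 is on one side of 1 and both 3 and 4 are on the other, which happens in 4 of the 24 orderings.

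Take the direct sum of $\lfloor n/4\rfloor$ copies of $B_X$ and an identity matrix, and relabel the indices uniformly at random. Every resulting matrix has a convergent ordering. Each fixed ordering converges with probability $c_X^{-\lfloor n/4\rfloor}$. The lower bound follows by a union bound.

For the upper bound, let $A\in\mathscr H_n$ have a convergent ordering, and apply Lemma 3.3 to each irreducible block. In case (a), impose no condition. In case (b), require that a chosen junction separate two chosen in-neighbours and also two chosen out-neighbours. In case (c), require the certificate to be nonzero. Together these conditions imply convergence.

A random ordering induces independent orders on disjoint blocks. By Lemma 3.4 and its proof, it meets all the conditions with probability at least $c_X^{-n/4}$.

A condition on a block of order $m$ is specified by at most five vertices, or by two cycles and a subset of $\langle m\rangle^2$ of permitted pairs of counts. Thus there are only $2^{O(n^2)}$ systems of conditions. By a union bound, some list of $O(n^2c_X^{n/4})$ orderings contains an ordering for each of them. ∎

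This completes the proof of Theorem 1.2.

The other remedy proposed in [11] is the Gauss preconditioner $\mathscr P_j$, which subtracts $a_{ij}/a_{jj}$ times row $j$ from every row $i\ne j$. Contrary to [11, Theorem 5.1], it need not produce convergence. The next result limits all these remedies together.

**Theorem 5.2.** *There is $c>0$ such that the following holds for all sufficiently large $n$. Let $1\le s\le c\sqrt{n/\log n}$, and fix orderings $\pi_1,\dots,\pi_s$ and pivots $j_1,\dots,j_s$. There is a complex $A\in\mathscr I_n$ such that, for every $k$, all of FGS, BGS and SGS fail in $\pi_k$, both for $A$ and for $\mathscr P_{j_k}A$. Each method converges for $A$ in some other ordering.*

*Proof.* Choose a prime $p$ with $12s<p\le24s$. Each $\pi_k$ has three counts: ascents, ascents in the reversed ordering, and peaks. If $c$ is small, Lemmas 2.3 and 3.5 give a cycle $C_2$ on at most $n/2$ indices, containing no pivot, whose $3s$ counts are divisible by $p$.

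Fix an arc $(a,b)$ of $C_2$. Let $C_1$ consist of $a,b$ followed by all the indices outside $C_2$, in uniformly random order. We claim that a given count of $C_1$ is divisible by $p$ with probability at most $1/p+O(n^{-1/2})$.

Cut the random part into consecutive quadruples, ignoring any remainder. Call a quadruple good if its pattern in the relevant ordering is $1234$ or $1324$. The quadruples are good independently, each with probability $1/12$. Their number $G$ is therefore $\Omega(n)$, except with exponentially small probability.

Changing $1234$ to $1324$ removes one ascent and adds one peak. Condition on everything except the order of the middle entries in the good quadruples. The count is then a constant plus or minus a binomial variable with parameters $G$ and $1/2$. This distribution is unimodal, with largest probability $O((G+1)^{-1/2})$. Each residue class consequently has probability at most $1/p+O((G+1)^{-1/2})$, which proves the claim.

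The claim also holds for $C_1$ with $j_k$ omitted, since the remaining indices are still in uniformly random order. For large $n$,
$$6s\bigl(1/p+O(n^{-1/2})\bigr)<1.$$
We can therefore fix $C_1$ so that, for every $k$, none of its three counts is divisible by $p$, whether or not $j_k$ is omitted.

Put $\zeta=e^{2\pi i/p}$. On $C_1\cup C_2$, give the two arcs leaving $b$ weight $1/2$, the arc of $C_1$ entering $a$ weight $\zeta$, and all other arcs weight one. These weights define $J$. The matrix $A=I-J$ has no junction, and its only cycles have phases $g(C_1)=\zeta$ and $g(C_2)=1$. Thus $A$ is a mixed member of $\mathscr I_n$.

For each listed count $d$, some $p$th root of unity $\lambda$ satisfies $\lambda^{d(C_1)}=\zeta$. It also satisfies $\lambda^{d(C_2)}=1$. Hence the corresponding method fails.

The matrix $\mathscr P_{j_k}A$ has a block of order one at $j_k$. Its other block is obtained by bypassing $j_k$ on $C_1$ and multiplying the two arc weights. This preserves row stochasticity of $|J|$ and both phases, so the same argument applies.

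Finally, an ordering in which $C_2$ has count one forces $\lambda=1$ in (3.1). This is incompatible with $g(C_1)=\zeta$, so the method converges in that ordering. ∎

## 6. Numerical examples

The behaviour of the extremal blocks (5.1) can be checked by direct computation.

**Example 6.1.** For $B_{FGS}$ in the natural ordering,
$$\det(\lambda I-H_{FGS})=\lambda(16\lambda^3+15\lambda^2+2\lambda-1)/16,$$
so $\rho(H_{FGS})\approx0.579$. In the ordering $(1,3,2,4)$, the cycle $(1,2,3,4)$ has two ascents. A forward sweep then maps the error $(x_1,x_2,x_3,x_4)=(-1,1,1,-1)$ to its negative.

**Example 6.2.** For $B_{SGS}$ in the natural ordering, a symmetric sweep maps the error $(1,1,1,1)$ to its negative. The ordering $(2,1,3,4)$ splits vertex 1. The new error then depends only on $(x_1,x_3)$, and this pair is multiplied by
$$\begin{bmatrix}-1/4&-1/4\\1/2&-1/2\end{bmatrix}.$$
Hence $\rho(H_{SGS})=1/2$.

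## 7. Conclusions

The guarantee proposed in [11] for one symmetric sweep ordering can be recovered with three orderings on irreducible matrices with symmetric pattern, and three is optimal. On all nonsingular irreducible general H-matrices, each of FGS and SGS needs $\Theta(n)$ orderings. Allowing reducible matrices makes the numbers exponential, with exact bases $3^{1/4}$ and $6^{1/4}$.

These results concern whether unrelaxed sweeps converge, and give no rates. The constant in Theorem 4.4 is large and has not been optimized. When the methods may be combined on irreducible matrices, our bounds are $\Omega(\sqrt{n/\log n})$ and $O(n)$, and the exact order remains open.
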